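# Homomorphic Fingerprints from a Single Prime: A Short Proof of the Shift Distance Sketch

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Andoni, Goldberger, McGregor and Porat (STOC 2013) gave a linear sketch that detects whether two length-$n$ strings agree, up to $t$ mismatches, after a cyclic shift. For integer alphabets of polynomial size it has $O((t+D(n))\operatorname{polylog} n)$ bits, where $D(n)$ counts the divisors of $n$, and it can be rotated without access to the string. Their proof draws a random prime and analyzes it using cyclotomic factors, resultants, and the density of primes in an arithmetic progression.

We give a simpler proof of this theorem in the same model: randomness is shared and symbols are added as integers. We fix one prime, supplied by Linnik's theorem, and choose the evaluation points at random. The analysis is then a single pigeonhole argument, with no resultants and no count of primes.

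**Keywords:** fingerprinting; linear sketching; shift distance

## 1. INTRODUCTION

A fingerprint is a short random summary that lets two parties compare files without exchanging them. The standard example, due to Karp and Rabin [9], reads a file as a polynomial and evaluates it modulo a prime. This summary is linear, so fingerprints can be added and subtracted. In general, however, the fingerprint of a file does not determine that of a rotated copy.

**Shift Distance.** The *shift distance* $\mathrm{sh}(a,b)$ is the least Hamming distance between $a$ and a rotation of $b$. Crouch and McGregor [5] gave linear sketches that approximate it within a constant factor using about $\sqrt n$ space. Andoni, Goldberger, McGregor and Porat [1] showed that distances up to $t$ can be found exactly from a sketch of size $\tilde O(t+D(n))$. Golan, Kociumaka, Kopelowitz, Porat and Uznański [6] later reached size $\tilde O(t)$ by giving up linearity.

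**Homomorphic Compression.** The sketch of [1] supports both addition and rotation on compressed data, and the same paper shows that such a sketch must have size $\tilde\Omega(D(n))$. We reprove the upper bound. We know of no proof of it other than the original.

### 1.1 Our Results and Discussion

Strings have symbols in $\{0,\dots,m-1\}$, and all parties share the random choices. As in the construction of [1], symbols are added as integers. Section 3.4 shows that this is the only possible reading of the theorem.

1. *Basic Sketch:* A linear, shift-homomorphic sketch of $O(D(n)\log(2n)\log(2nm))$ bits tests whether $\mathrm{sh}(a,b)=0$ with probability at least $2/3$.

2. *Sketch with Errors:* With $O(t\log(2nm))$ further bits, it recovers every shift with at most $t$ mismatches, together with the differences.

For $m=\mathrm{poly}(n)$, the setting of [1], these are Theorems 5 and 10 of that paper in full. For the exact test, the original construction saves a logarithmic factor and tolerates larger alphabets. Section 3.3, which the two results above do not need, recovers both features by the same argument. We do not revisit the lower bounds of [1] or its faster query algorithm.

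**What Is Simpler.** The original proof factors $X^n-1$ into cyclotomic polynomials and finds a factor whose resultant with the input is nonzero. It bounds that resultant through the Sylvester determinant and reduces it modulo $p$. It then compares the number of its prime divisors with the number of primes $p\equiv1 \pmod n$ below $n^5$.

Lemma 4 below replaces this chain. Two classical inputs remain: the degree of a complex root of unity, and the existence of one prime of polynomial size in a progression. Both are consequences of what [1] uses, and neither concerns the values of a polynomial modulo $p$.

**Related Ideas.** We take from [1] the evaluation at roots of unity of every order dividing $n$, and the use of syndromes to handle mismatches. Testing at a random conjugate, over the complex numbers, goes back to Chen and Kao [4] and Blömer [3]. Balaji, Perifel, Shirmohammadi and Worrell [2] apply that idea to roots of unity. Our pigeonhole step is the one behind the Thue–Siegel lemma [16].

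We do not claim the inequality in Lemma 4 as a new phenomenon. It can also be derived from the fact that $k$ common roots modulo $p$ force $p^k$ to divide a resultant [7, 10]. Malavolta and Rosen [14] use such divisibility for transforms of prime length, averaging over $p$. Zeros of short polynomials at roots of unity modulo $p$ are also studied in lattice cryptography [13, 15]. Our contribution is to base the sketch on such a bound for one fixed prime, and to prove the bound directly for every $n$.

## 2. TECHNIQUES AND PRELIMINARIES

Write $[n]=\{0,\dots,n-1\}$. Logarithms are binary, $\varphi$ is Euler's function, and $H$ is Hamming distance. For $a\in\mathbb Z^n$, let
$$f_a(X)=\sum_{i\in[n]}a_iX^i \qquad\text{and}\qquad \sigma(a)_i=a_{(i-1)\bmod n}.$$
Thus $\mathrm{sh}(a,b)=\min_{s\in[n]} H(a,\sigma^s(b))$. For a polynomial $f$, let $\|f\|_1$ be the sum of the absolute values of its coefficients.

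### 2.1 Our Techniques

If $r^n=1$, then $f_{\sigma(a)}(r)=rf_a(r)$. Evaluations at $n$th roots of unity in $\mathbb F_p$ therefore support addition and rotation. The difficulty is that a nonzero polynomial of degree less than $n$ can vanish at all but one of these points, so counting roots by degree gives almost nothing.

We use the fact that the coefficients are much smaller than $p$. Suppose $f$ is nonzero at only a few of the $d$th roots of unity in $\mathbb F_p$. By pigeonhole, some polynomial $g$ with low degree and small coefficients vanishes at those few points. Then $fg \bmod (X^d-1)$ is zero modulo $p$. Its coefficients are smaller than $p$, so it is zero over the integers. For the right $d$, this makes a complex root of unity a root of $g$, whose degree is too low for that.

### 2.2 Number Theory Preliminaries

The first statement collects two textbook facts; see [8].

**Lemma 1 (Roots of Unity).**

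1. *If $p$ is prime and $d\mid p-1$, then $r^d=1$ has exactly $d$ solutions in $\mathbb F_p$, and $\varphi(d)$ of them have order $d$.*
2. *A complex root of unity of order $d$ is not a root of any nonzero integer polynomial of degree less than $\varphi(d)$.*

**Theorem 2 (Linnik [11]; see also [17]).** *There are absolute constants $C,\lambda$ such that, for all coprime positive integers $u,q$, some prime $p\le Cq^\lambda$ satisfies $p\equiv u\pmod q$.*

## 3. UPPER BOUNDS

We first treat exact rotations and then allow mismatches. Each sketch is defined on all of $\mathbb Z^n$, so sums and differences of strings can be sketched. The decoding guarantees concern strings in $[m]^n$.

### 3.1 The Basic Sketch

**Theorem 3 (Cyclic Shift Sketch).** *For all $n,m\ge1$ there is a randomized function $L$ on $\mathbb Z^n$, with outputs of $O(D(n)\log(2n)\log(2nm))$ bits, that has the following properties.*

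1. *Sketch: For any $a,b\in[m]^n$, an algorithm given $L(a)$ and $L(b)$ decides whether $\mathrm{sh}(a,b)=0$, correctly with probability at least $2/3$.*
2. *Shift homomorphism: $L(\sigma(a))$ is computable from $L(a)$.*
3. *Linearity: $L(a+b)=L(a)+L(b)$.*

*For $m=\mathrm{poly}(n)$ the size is $O(D(n)\operatorname{polylog} n)$.*

**Sketch Outline.**

1. *Initialization.* By Theorem 2, fix a prime $p\equiv1\pmod{(2nm)^2}$ with $\log p=O(\log(2nm))$. Then $n\mid p-1$ and $\sqrt p>2nm$. Let $k=\lceil\log(3n)\rceil$. For each $d\mid n$, draw $k$ elements of order $d$ in $\mathbb F_p^\times$, uniformly and independently.

2. *Sketch construction.* $L(a)$ lists $f_a(r)\in\mathbb F_p$ for the $kD(n)$ sampled points $r$.

3. *Shift homomorphism.* To obtain $L(\sigma(a))$, multiply the entry at each point $r$ by $r$.

4. *Query.* Accept if $L(a)=L(\sigma^s(b))$ for some $s\in[n]$.

**Details and Analysis.** The size bound and properties 2 and 3 are immediate. Property 1 rests on the following lemma.

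**Lemma 4.** *Let $p\equiv1\pmod n$ be prime, and let $f\in\mathbb Z[X]$ be nonzero with $\deg f<n$ and $\|f\|_1\le\sqrt p$. Then for some $d\mid n$, the polynomial $f$ is nonzero at no fewer than half of the elements of order $d$ in $\mathbb F_p^\times$.*

*Proof.* Let $d$ be the least divisor of $n$ such that $X^d-1$ does not divide $f$. It exists because $\deg f<n$. In any field,
$$r^d=1\ \text{ and }\ f(r)\ne0\quad\Longrightarrow\quad r\text{ has order }d. \tag{1}$$
Indeed, if $r$ had order $e<d$, then $e\mid n$, so $X^e-1$ would divide $f$ in $\mathbb Z[X]$ and $f(r)$ would be zero.

Let $S=\{r\in\mathbb F_p: r^d=1,\ f(r)\ne0\}$. By (1), it suffices to show that $|S|\ge\varphi(d)/2$. Suppose not. There are at least $p^{\varphi(d)/2}>p^{|S|}$ polynomials of degree less than $\varphi(d)$ with integer coefficients in $[0,\sqrt p)$, so two of them agree modulo $p$ on $S$. Their difference $g$ is nonzero, has degree less than $\varphi(d)$, has coefficients of absolute value less than $\sqrt p$, and vanishes on $S$.

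Let $R\in\mathbb Z[X]$ be the remainder of $fg$ modulo $X^d-1$. At each of the $d$ solutions of $r^d=1$ in $\mathbb F_p$, either $f$ or $g$ vanishes, and hence so does $R$. Since $\deg R<d$, every coefficient of $R$ is divisible by $p$. But these coefficients satisfy
$$|R_j|=\Big|\sum_i f_i\,g_{(j-i)\bmod d}\Big|<\|f\|_1\sqrt p\le p .$$
So $R=0$ in $\mathbb Z[X]$.

Finally, $X^d-1$ has distinct complex roots and does not divide $f$, so one of these roots $\zeta$ has $f(\zeta)\ne0$. By (1), $\zeta$ has order $d$. Now $f(\zeta)g(\zeta)=R(\zeta)=0$ gives $g(\zeta)=0$, contradicting Lemma 1(2). ∎

Let $h\in\mathbb Z^n$ be a fixed nonzero vector with entries of absolute value at most $2m$. Then $\|f_h\|_1\le2nm<\sqrt p$, so Lemma 4 gives an order $d$ at which each of the $k$ samples is a root of $f_h$ with probability at most $1/2$. Therefore
$$\Pr[L(h)=0]\le2^{-k}\le\frac1{3n}. \tag{2}$$

If $\mathrm{sh}(a,b)=0$, the query always accepts. Otherwise all $n$ vectors $a-\sigma^s(b)$ are nonzero. By (2) and a union bound, the query then accepts with probability at most $1/3$. This proves Theorem 3. ∎

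### 3.2 Extension to a Small Number of Errors

As in [1], we append Reed–Solomon syndromes to propose a difference and use the basic sketch to check it. Because our prime is fixed, the proposal does not depend on the random choices.

**Theorem 5 (Cyclic Shift Sketch with Errors).** *For all $n,m\ge1$ and $t\ge0$ there is a linear, shift-homomorphic randomized function $L'$ on $\mathbb Z^n$ with outputs of*
$$O\big((t+D(n)\log(2n))\log(2nm)\big)$$
*bits and the following property. For any $a,b\in[m]^n$, with probability at least $2/3$, an algorithm given $L'(a)$ and $L'(b)$ outputs exactly the pairs $(s,\,a-\sigma^s(b))$ with $s\in[n]$ and $H(a,\sigma^s(b))\le t$.*

*In particular, it finds $\mathrm{sh}(a,b)$ or reports that $\mathrm{sh}(a,b)>t$. For $m=\mathrm{poly}(n)$ the size is $O((t+D(n))\operatorname{polylog} n)$.*

*Proof.* Fix $\omega\in\mathbb F_p^\times$ of order $n$. Let $V(a)=(f_a(\omega^j))_{j\in[2t]}$ and $L'(a)=(L(a),V(a))$. The new entries are also evaluations at $n$th roots of unity, so $L'$ is linear and shift-homomorphic. It has the stated size.

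Call an integer vector *sparse* if it has at most $t$ nonzero entries, each of absolute value less than $m$. We claim that $V$ is injective on sparse vectors. Otherwise some difference $c$ of sparse vectors has $V(c)=0$ and has nonzero entries at positions $i_1,\dots,i_w$, where $1\le w\le2t$. Then
$$\sum_{\ell=1}^w c_{i_\ell}(\omega^{i_\ell})^j=0\quad\text{in }\mathbb F_p\qquad\text{for all }j\in[w].$$
The elements $\omega^{i_\ell}$ are distinct, so this Vandermonde system forces $p\mid c_{i_\ell}$. That is impossible, since $0<|c_{i_\ell}|<2m<p$.

For each $s\in[n]$, the algorithm computes $L'(h_s)$, where $h_s=a-\sigma^s(b)$. It looks for the unique sparse vector $e_s$ with $V(e_s)=V(h_s)$. If $e_s$ exists and $L(e_s)=L(h_s)$, it outputs $(s,e_s)$.

If $H(a,\sigma^s(b))\le t$, then $h_s$ is sparse, so $e_s=h_s$ and the correct pair is output. Otherwise, if $e_s$ exists, then $h_s-e_s$ is a nonzero vector with entries of absolute value at most $2m$. It does not depend on the sampled points, so by (2) a pair is output for this $s$ with probability at most $1/(3n)$. A union bound over $s$ finishes the proof. ∎

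The theorem allows $e_s$ to be found by exhaustive search. Standard syndrome decoding [12] finds it in polynomial time.

### 3.3 Larger Alphabets

Running the same pigeonhole argument over several primes at once shortens the basic sketch and improves its dependence on $m$.

**Theorem 6.** *For $n,m\ge2$, Theorem 3 holds with outputs of $O(D(n)\log(n\log m))$ bits.*

*Proof.* Let $B=nm$, and let $c$ be least with $n^c\ge3n\log B$. Apply Theorem 2 to each of the $n^c$ classes modulo $n^{c+1}$ that are $1$ modulo $n$. This gives a set $P$ of $n^c$ distinct primes $p\equiv1\pmod n$. Since $n^{c+1}\le 3n^3\log B$, each has $O(\log(n\log m))$ bits. The sketch draws $p\in P$ uniformly, and evaluates $f_a$ at one uniform element of order $d$ in $\mathbb F_p^\times$ for each $d\mid n$.

Fix a nonzero $h\in\mathbb Z^n$ with $\|f_h\|_1\le B$. For $f=f_h$, define $d$ as in the proof of Lemma 4, and let $S_p$ be the set $S$ for the prime $p$. Note that $d$ does not depend on $p$. By (1), the fraction of elements of order $d$ in $\mathbb F_p^\times$ that are roots of $f$ is $\delta_p=1-|S_p|/\varphi(d)$.

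We claim that $\prod_{p\in P}p^{\delta_p}\le B$. If not, then with $Q=\prod_{p\in P}p$ we have
$$(Q/B)^{\varphi(d)}>\prod_{p\in P}p^{|S_p|}.$$
So two polynomials of degree less than $\varphi(d)$ with integer coefficients in $[0,Q/B)$ agree modulo $p$ on $S_p$ for every $p\in P$. Let $g$ be their difference. As before, the coefficients of $R=fg\bmod(X^d-1)$ are divisible by every $p\in P$, and they have absolute value less than $B\cdot Q/B=Q$. Thus $R=0$, and the last paragraph of the proof of Lemma 4 gives a contradiction.

Hence $\sum_p\delta_p\le\log B$, and
$$\Pr[L(h)=0]\le\frac{\log B}{|P|}\le\frac1{3n}.$$
A union bound over the vectors $h=a-\sigma^s(b)$ completes the proof. ∎

### 3.4 A Remark on the Model

The alphabet is written $\mathbb Z_m$ in [1], although the construction there adds symbols as integers. With addition modulo $m$ the theorem would be false.

To see this, take $m=2$ and $n=3^j$ with $j\ge1$, so that $D(n)=j+1$. Consider a sketch of fewer than $2n/3$ bits that supports rotation and addition modulo $2$, and fix its random choices. The strings with the same sketch as $0$ form an ideal of $\mathbb F_2[X]/(X^n-1)$. Strings with equal sketches lie in the same coset, so the ideal is generated by a divisor of $X^n-1$ of degree less than $2n/3$. Now
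$$X^n-1=(X^{n/3}-1)(X^{2n/3}+X^{n/3}+1),$$
and the second factor is irreducible over $\mathbb F_2$ because $2$ is a primitive root modulo $3^j$. So the generator divides $X^{n/3}-1$. The nonzero string represented by $X^{n/3}-1$ therefore has the same sketch as $0$ for every random choice.

## 4. CONCLUSIONS AND OPEN QUESTIONS

The shift distance sketch can be built over one fixed prime field, and its correctness comes down to the pigeonhole principle. Our single-prime version samples $O(\log n)$ points of each order, only to allow a union bound over the shifts. It would be interesting to know whether, for $m=\mathrm{poly}(n)$, a constant number of points of each order suffices with a fixed prime of polynomial size.

## 5. REFERENCES

[1] A. Andoni, A. Goldberger, A. McGregor, and E. Porat. Homomorphic fingerprints under misalignments: sketching edit and shift distances. In *STOC*, 2013.

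[2] N. Balaji, S. Perifel, M. Shirmohammadi, and J. Worrell. Cyclotomic identity testing and applications. In *ISSAC*, 2021. arXiv:2007.13179.

[3] J. Blömer. A probabilistic zero-test for expressions involving roots of rational numbers. In *ESA*, 1998.

[4] Z.-Z. Chen and M.-Y. Kao. Reducing randomness via irrational numbers. *SIAM J. Comput.*, 29(4), 2000.

[5] M. S. Crouch and A. McGregor. Periodicity and cyclic shifts via linear sketches. In *APPROX-RANDOM*, 2011.

[6] S. Golan, T. Kociumaka, T. Kopelowitz, E. Porat, and P. Uznański. Improved circular $k$-mismatch sketches. In *APPROX-RANDOM*, 2020. arXiv:2006.13673.

[7] D. Gomez, J. Gutierrez, Á. Ibeas, and D. Sevilla. Common factors of resultants modulo $p$. *Bull. Aust. Math. Soc.*, 79, 2009.

[8] K. Ireland and M. Rosen. *A Classical Introduction to Modern Number Theory*. Springer, 2nd edition, 1990.

[9] R. M. Karp and M. O. Rabin. Efficient randomized pattern-matching algorithms. *IBM J. Res. Dev.*, 31(2):249–260, 1987.

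[10] D. I. Khomovsky. On the relationship between the number of solutions of congruence systems and the resultant of two polynomials. arXiv:1510.07330, 2015.

[11] Yu. V. Linnik. On the least prime in an arithmetic progression, I and II. *Mat. Sbornik*, 15(57), 1944.

[12] J. H. van Lint. *Introduction to Coding Theory*. Springer, 1982.

[13] V. Lyubashevsky and G. Seiler. Short, invertible elements in partially splitting cyclotomic rings and applications to lattice-based zero-knowledge proofs. In *EUROCRYPT*, 2018.

[14] G. Malavolta and A. Rosen. Uncertainty principles for the number theoretic transform. arXiv:2606.08662, 2026.

[15] N. K. Nguyen. On the non-existence of short vectors in random module lattices. Cryptology ePrint Archive, 2019/973.

[16] C. L. Siegel. Über einige Anwendungen diophantischer Approximationen. *Abh. Preuss. Akad. Wiss., Phys.-Math. Kl.*, 1929.

[17] T. Xylouris. On the least prime in an arithmetic progression and estimates for the zeros of Dirichlet $L$-functions. *Acta Arith.*, 150:65–91, 2011.
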